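# Angluin-Style Learning of Deterministic Büchi Automata through a Single DFA

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Schewe and Tang showed that every language recognised by a deterministic Büchi automaton (DBA) can be learned from membership queries on ultimately periodic words and equivalence queries on DBAs. Their proof uses limit families of DFAs (FDFAs), a dedicated learner for them, and a five-case analysis of counterexamples.

We give a shorter, self-contained proof by means of a simpler learner. It runs the textbook DFA learner on a finite-word encoding of the target, and turns each conjectured DFA into a DBA on pairs of states. Suppose that the periodic FDFA of the target has $n$ states and that counterexamples have length at most $m$. Then the learner asks at most $n+1$ equivalence queries and takes $O(n^6m+n^4|\Sigma|)$ steps, counting a query as one step. The earlier bound was $O(n^{32}m|\Sigma|)$. Deterministic co-Büchi automata are covered by duality. As in the earlier work, $n$ can be exponential in the size of a smallest DBA.

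## 1 Introduction

In Angluin's model [Angluin, 1987], a learner identifies an unknown language by questioning an oracle. It may ask whether a word belongs to the language, and it may propose an automaton, which the oracle either confirms or refutes with a counterexample (CEX). Deterministic finite automata (DFAs) are easy to learn in this way: each CEX exposes a new state of the minimal DFA.

This argument does not carry over directly to infinite words, where the residuals of a language do not determine an automaton for it. General learners for $\omega$-regular languages work with finite encodings of ultimately periodic words [Farzan et al., 2008; Angluin and Fisman, 2016; Li et al., 2021]. Those that propose nondeterministic Büchi automata leave the oracle with a PSPACE-complete equivalence problem.

Li, Schewe and Tang [2024] showed that deterministic conjectures suffice when the target is recognised by a deterministic Büchi automaton (DBA). Their learner terminates with a correct DBA (their Theorem 1), in time polynomial in the size of the periodic family of DFAs (FDFA) of the target and in the CEX length (their Corollary 1). The proof has three parts:

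- an earlier theorem that translates canonical limit FDFAs into DBAs [Li et al., 2023];
- a learner for limit FDFAs, whose progress DFAs are rebuilt when the leading DFA changes;
- a CEX analysis with five cases, three of which consult the learner's observation tables.

How much of this is needed? We prove the same guarantees, for the same languages and the same oracle, with a learner that maintains one ordinary DFA. The key is a DBA construction that applies to *every* DFA, and in which a state is non-accepting exactly when three finite words witness this. If the DBA accepts a word wrongly, the absence of a witness refutes the DFA at once. If it rejects a word wrongly, either that word or a pumped witness refutes the DFA. Termination is then inherited from DFA learning. No separate correctness theorem for the translation is required, and the CEX analysis never looks inside the DFA learner.

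**Related work.** The closest work is [Li et al., 2024], whose loop of conjecturing, translating and analysing we keep. Our pumped words are those of Case (3c) in that paper, with its two exponents merged into one, and the first half of the proof of Lemma 3 adapts its termination argument. The underlying obstruction to DBA recognisability goes back to Landweber [1969], and Kupferman and Sickert [2021] express it through three finite words.

The encoding is due to Calbrix et al. [1993], and Farzan et al. [2008] applied a DFA learner to it to obtain nondeterministic automata. Building a DBA by repeatedly restarting a DFA is the idea of [Bohn and Löding, 2022; Li et al., 2023], and our restart rule adapts theirs to arbitrary conjectures. Our contribution is this adaptation and the short proof and better bounds that it gives.

Other active learners handle the smaller class of weak automata [Maler and Pnueli, 1995] or use additional loop-index queries [Michaliszyn and Otop, 2022].

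## 2 Preliminaries

Let $\Sigma$ be a finite alphabet, let $\epsilon$ be the empty word, and let $\#$ be a letter outside $\Sigma$.

**Transition systems.** All transition systems (TSs) are finite, deterministic and complete. We write $q\cdot z$ for the state reached from $q$ on the finite word $z$, and $\mathcal A(z)$ for the state that $\mathcal A$ reaches on $z$ from its initial state.

Take a TS with at most $k$ states, a state $q$ and a non-empty word $z$. Then $q\cdot z^i=q\cdot z^j$ for some $0\le i<j\le k$. The run from $q$ on $z^\omega$ therefore repeats forever the transitions it takes on copies $i+1,\dots,j$ of $z$. This has three consequences.

- **(P1)** Every transition of this run occurs within the first $k$ copies of $z$.
- **(P2)** Every transition that occurs after the first $k$ copies occurs infinitely often.
- **(P3)** If $K\ge k$ and $k!$ divides $K-k$, then $q\cdot z^K=q\cdot z^k$.

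**Automata.** A DFA is a TS with a set of final states. A DBA is a TS with a set of accepting transitions, and it accepts an infinite word if its run takes such transitions infinitely often. The same structure, read as a deterministic co-Büchi automaton (DCA), accepts the complement. Until Corollary 2, the target $L\subseteq\Sigma^\omega$ is a language recognised by some DBA.

**Queries.** A membership query asks whether $uv^\omega\in L$, for given $u\in\Sigma^*$ and $v\in\Sigma^+$. An equivalence query presents a DBA. The oracle confirms it if it recognises $L$. Otherwise it returns a CEX, an arbitrary pair $(u,v)$ such that the DBA and $L$ disagree on $uv^\omega$. We write $m$ for the largest value of $|u|+|v|$ among the returned pairs.

**The encoding.** Let
$$L_\#=\{u\#v \;:\; u\in\Sigma^*,\ v\in\Sigma^+,\ uv^\omega\in L\}.$$
This language is regular [Calbrix et al., 1993]. Let $N$ be the number of states of its minimal DFA. The learner does not know $N$. A DFA *errs* on a word if it disagrees with $L_\#$ on that word. Membership in $L_\#$ is decided by at most one query about $L$, since words outside $\Sigma^*\#\Sigma^+$ are never members.

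**Periodic FDFAs.** We need these only to compare bounds. The periodic FDFA of $L$ [Angluin and Fisman, 2016] has a leading TS whose states are the residuals $\{w:uw\in L\}$. For the residual of $u$, it has as progress DFA the minimal DFA of $\{v\in\Sigma^+:uv^\omega\in L\}$. Let $n$ be its total number of states.

Join each leading state to the initial state of its progress DFA by a $\#$-transition, and send all other $\#$-transitions to a new non-final sink. The result is a DFA for $L_\#$, so
$$N\le n+1. \tag{1}$$

## 3 Outline of the Algorithm

The learner repeats the following round.

> **Algorithm 1: The DBA learner**
>
> 1. Obtain the next conjecture $\mathcal H$ from a DFA learner for $L_\#$ (Sect. 5).
> 2. Build the DBA $\mathcal B[\mathcal H]$ (Sect. 4) and ask an equivalence query. If the oracle confirms it, output it and stop.
> 3. Otherwise, turn the CEX into a word on which $\mathcal H$ errs (Sect. 6), and give this word to the DFA learner.

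The only difficulty is in step 3. The DFA may classify every encoding of the oracle's CEX correctly, in which case we have to find an error elsewhere.

## 4 From DFAs to DBAs

Let $\mathcal H$ be any DFA over $\Sigma\cup\{\#\}$, with states $Q$, initial state $\iota$ and final states $F$. It need not encode an $\omega$-language.

The DBA runs two copies of $\mathcal H$. The first reads the input. The second reads the current stretch of input as the beginning of a period, and continues as long as the two states can be explained by a loop that $\mathcal H$ rejects. When they cannot, the DBA takes an accepting transition and restarts the second copy.

**Definition 1.** A *witness* for a pair $(p,q)\in Q\times Q$ is a triple of words $x,y,t\in\Sigma^*$ such that
$$p=\mathcal H(xy),\qquad q=\mathcal H(x\#y),\qquad \mathcal H(xyt)=\mathcal H(x),\qquad \mathcal H(x\#yt)\notin F. \tag{2}$$
A pair is *accepting* if it has no witness. The DBA $\mathcal B[\mathcal H]$ has states $Q\times Q$ and initial state $(\iota,\iota\cdot\#)$. For $a\in\Sigma$, its transitions are
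$$(p,q)\xrightarrow{a}\begin{cases}(p\cdot a,\ p\cdot\#a)&\text{if }(p,q)\text{ is accepting},\\ (p\cdot a,\ q\cdot a)&\text{otherwise.}\end{cases}$$
The accepting transitions are those that leave accepting pairs.

Write $\mathcal B=\mathcal B[\mathcal H]$, and note that the first component of $\mathcal B(u)$ is always $\mathcal H(u)$.

**Lassos.** Call $(u,v)\in\Sigma^*\times\Sigma^+$ a *lasso* if $\mathcal B(uv)=\mathcal B(u)$ and, in case $\mathcal B$ accepts $uv^\omega$, the pair $\mathcal B(u)$ is accepting.

Every word $u_0v_0^\omega$ can be written as $uv^\omega$ for a lasso $(u,v)$. Choose $i<j\le|Q|^2$ with $\mathcal B(u_0v_0^i)=\mathcal B(u_0v_0^j)$, and take $u=u_0v_0^i$ and $v=v_0^{j-i}$. If $\mathcal B$ accepts the word, split $v=v'v''$ so that $\mathcal B(uv')$ is accepting, and take $(uv',v''v')$ instead. Both words of the lasso have length at most $|Q|^2(|u_0|+|v_0|)$.

**Lemma 1.** *Let $(u,v)$ be a lasso.*

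*(a) If $\mathcal B$ accepts $uv^\omega$, then $\mathcal H$ accepts $u\#v$.*

*(b) If $\mathcal B$ rejects $uv^\omega$, then $\mathcal B(u)$ has a witness. For every such witness $(x,y,t)$ and every $k\ge1$, the word $r_k=yv^kt$ satisfies*
$$\mathcal H(x\#r_k)\notin F\qquad\text{and}\qquad\mathcal H(x\,r_k^{\,k}\,y\#v)=\mathcal H(u\#v).$$

*Proof.* Let $(p,q)=\mathcal B(u)$, so that $p=\mathcal H(u)=\mathcal H(uv)$.

(a) The pair $\mathcal B(uv)=\mathcal B(u)$ is accepting. So we can write $v=yt$, where $y$ is the shortest non-empty prefix of $v$ for which $\mathcal B(uy)$ is accepting. The second copy restarts on the first letter of $y$ and on no later letter of $y$. Hence $\mathcal B(uy)=(\mathcal H(uy),\mathcal H(u\#y))$. If $\mathcal H$ rejected $u\#v$, then $(u,y,t)$ would be a witness for this accepting pair, which is impossible.

(b) No pair on the loop over $v$ is accepting. Thus $(p,q)$ has a witness, and no restart occurs on the loop, so $p\cdot v=p$ and $q\cdot v=q$. By (2),
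$$\mathcal H(x\#r_k)=q\cdot t\notin F\qquad\text{and}\qquad \mathcal H(xr_k)=p\cdot t=\mathcal H(x).$$
The second equation gives $\mathcal H(xr_k^{\,k}y)=\mathcal H(xy)=p=\mathcal H(u)$. Now append $\#v$. ∎

## 5 The DFA Learner

We use Angluin's learner with the CEX handling of Rivest and Schapire [1993], unchanged. For completeness we recall the standard argument, in the form found in [Worrell, 2017].

The learner keeps two sets $S$ and $E$ of words over $\Sigma\cup\{\#\}$, both initially $\{\epsilon\}$. Words $z$ and $z'$ are *equivalent* if $ze\in L_\#\Leftrightarrow z'e\in L_\#$ for all $e\in E$. The words of $S$ are kept pairwise inequivalent. They therefore reach different states of the minimal DFA, and $|S|\le N$.

**Conjecture.** While some word $sa$, with $s\in S$ and $a$ a letter, is equivalent to no word of $S$, add it to $S$. Then let $\mathcal H$ have states $S$, initial state $\epsilon$ and final states $S\cap L_\#$. The $a$-successor of $s$ is the word of $S$ equivalent to $sa$.

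**Refinement.** Suppose that $\mathcal H$ errs on $c$. For a factorisation $c=zz'$, consider whether the word $\mathcal H(z)z'$ is in $L_\#$. The answers for $z=\epsilon$ and $z=c$ differ. Binary search therefore finds a factorisation $c=zae$, with $a$ a letter, such that exactly one of $sae$ and $s'e$ is in $L_\#$, where $s=\mathcal H(z)$ and $s'=\mathcal H(za)$. Add $e$ to $E$. This separates $sa$ from $s'$, the only word of $S$ to which it was equivalent, so the next conjecture has more states.

Hence there are at most $N$ conjectures, and $|E|\le N$. The table of answers has $O(|\Sigma|N)$ rows and at most $N$ columns. Comparing its rows takes $O(|\Sigma|N^3)$ steps per conjecture, and each refinement adds one run of $\mathcal H$ and one binary search. We obtain the following.

**Lemma 2** ([Angluin, 1987; Rivest and Schapire, 1993]). *Whenever the DFA learner is given a word on which its conjecture errs, it produces a new conjecture. It produces at most $N$ conjectures, each with at most $N$ states. If the given words have length at most $\ell$, it asks $O(|\Sigma|N^2+N\log\ell)$ membership queries and takes $O(|\Sigma|N^4+N\ell)$ steps, counting a query as one step.*

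## 6 CEX Analysis

The assumption that $L$ is recognised by a DBA enters through one pumping property.

**Lemma 3.** *Let $x,y,t\in\Sigma^*$ and $v\in\Sigma^+$, and put $r_k=yv^kt$. For $k=N$ we have*
$$x\,r_k^{\,k}\,y\,v^\omega\in L\quad\Longrightarrow\quad x\,r_k^{\,\omega}\in L. \tag{3}$$

*Proof.* Let $\mathcal D$ be a DBA for $L$ with $d$ states, and let $K=N+d\cdot N!\ge d$.

We first prove (3) for $k=K$. Suppose that $\mathcal D$ accepts $xr_K^{\,K}yv^\omega$. By (P1), it takes an accepting transition while reading $v^K$ from the state $\mathcal D(xr_K^{\,K}y)$. The word $xr_K^{\,K}yv^K$ is also a prefix of $xr_K^{\,\omega}$. In the run on the latter word, this transition occurs after the first $K$ copies of $r_K$. By (P2) it occurs infinitely often, so $xr_K^{\,\omega}\in L$.

Now consider the minimal DFA of $L_\#$. By (P3), the words $z^K$ and $z^N$ act identically on its states, for every non-empty $z$. So $r_K$ acts like $r_N$, and $r_K^{\,K}$ acts like $r_N^{\,K}$ and hence like $r_N^{\,N}$. The two sides of (3) say that this DFA accepts $xr_k^{\,k}y\#v$ and $x\#r_k$, respectively. Each side thus has the same truth value for $k=N$ as for $k=K$. ∎

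The analysis tests the words that appear in Lemma 1. Each test takes one membership query and one run of $\mathcal H$.

> **Algorithm 2: CEX analysis**
>
> *Input:* a DFA $\mathcal H$ and a CEX to $\mathcal B=\mathcal B[\mathcal H]$.
>
> 1. Rewrite the CEX as a lasso $(u,v)$. If $\mathcal H$ errs on $u\#v$, return this word.
> 2. Take a witness $(x,y,t)$ for $\mathcal B(u)$. For $k=1,2,\dots$, let $r_k=yv^kt$, and test $x\#r_k$ and $xr_k^{\,k}y\#v$. Return the first word on which $\mathcal H$ errs.

Suppose that step 1 does not return. Then $\mathcal H$ is right about $u\#v$ while $\mathcal B$ is wrong about $uv^\omega$, so their verdicts differ. By Lemma 1(a), it is $\mathcal B$ that rejects and $\mathcal H$ that accepts. By Lemma 1(b), the witness in step 2 exists, and $\mathcal H$ accepts $xr_N^{\,N}y\#v$ and rejects $x\#r_N$. By Lemma 3, these two verdicts cannot both be right. This proves the following.

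**Lemma 4.** *For every DFA $\mathcal H$ and every CEX to $\mathcal B[\mathcal H]$, Algorithm 2 returns a word on which $\mathcal H$ errs. It uses only values $k\le N$, and so makes at most $2N+1$ tests.*

**Example.** Let $\Sigma=\{a,b\}$, and let $\mathcal H$ be the minimal DFA of $\Sigma^*\#a^+$. Every reachable pair has a witness with $t=b$, so $\mathcal B[\mathcal H]$ accepts nothing. Suppose that the oracle returns $a^\omega\in L$. All encodings of this word are already accepted by $\mathcal H$. The lasso $(a,a)$ and the witness $(\epsilon,a,b)$ give $r_1=aab$. If $L$ is "infinitely many $a$", then $\mathcal H$ errs on $\#aab$. If $L=\{a^\omega\}$, then it errs on $aaba\#a$.

## 7 Concluding Remarks

By Lemma 4, each refuted DBA yields a word on which the current DFA errs. By Lemma 2, each such word leads to a new conjecture, and there are at most $N$ conjectures. One of the first $N$ DBAs is therefore confirmed, which proves the main result.

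**Theorem 1.** *Let $L$ be recognised by a DBA. Whichever CEXes the oracle chooses, Algorithm 1 terminates and outputs a DBA for $L$. It asks at most $N\le n+1$ equivalence queries, each about a DBA with at most $N^2$ states.*

**Corollary 1.** *For such $L$, Algorithm 1 asks $O(|\Sigma|N^2+N\log m)$ membership queries. Counting a query as one step, as in [Li et al., 2024], it takes $O(N^6m+N^4|\Sigma|)$ steps. By (1), both bounds also hold with the size $n$ of the periodic FDFA in place of $N$.*

*Proof.* We bound the cost of each component.

*DBA construction.* For each state $g$ of $\mathcal H$ that is reachable over $\Sigma$, fix a shortest $x\in\Sigma^*$ with $\mathcal H(x)=g$. Consider the product $\mathcal H\times\mathcal H$ over $\Sigma$. By (2), a pair has a witness whose first word leads to $g$ exactly when it lies on a path from $(g,g\cdot\#)$ to $\{g\}\times(Q\setminus F)$. One forward and one backward breadth-first search for each $g$ find all these pairs in $O(N^3|\Sigma|)$ steps per round. The searches also provide witnesses with $|x|<N$ and $|y|,|t|<N^2$, which we use in Algorithm 2.

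*CEX analysis.* The lasso is found in $O(N^2m)$ steps and has $|u|,|v|\le N^2m$. For $k\le N$ we get $|r_k|=O(N^3m)$, so every tested word has length $O(N^4m)$. A round thus takes $O(N)$ queries and $O(N^5m)$ steps.

*Total.* Sum over at most $N$ rounds, and add the costs in Lemma 2 with $\ell=O(N^4m)$. ∎

All words in membership queries have length $O(N^4m)$, so the running time remains polynomial if queries are charged letter by letter.

Now let $L$ be recognised by a DCA, so that its complement is recognised by a DBA. We learn the complement by negating the oracle's membership answers and presenting each conjectured DBA as a DCA. The CEXes need no change. The encoding of the complement is $(\Sigma^*\#\Sigma^+)\setminus L_\#$, which has a DFA with at most $4N$ states by the product construction.

**Corollary 2.** *Every language recognised by a DCA can be learned as a DCA from membership queries and at most $4N$ equivalence queries on DCAs, within the asymptotic bounds of Corollary 1.*

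Like the bounds of Li, Schewe and Tang, ours refer to the periodic FDFA, which can be exponentially larger than a smallest DBA [Li et al., 2024, Sect. 7]. We do not claim a bound polynomial in the size of that DBA. Nor do we claim that our learner is faster on every target: limit FDFAs can be much smaller than periodic ones [Li et al., 2023], and we have made no experimental comparison.
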